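# Polynomial guides that never increase the bias in varying coefficient models with quasi-likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided estimation fits a parametric curve to each coefficient of a varying coefficient model and smooths what is left. We ask when the guide is *safe*, meaning that it cannot increase the design-averaged squared leading bias, whatever the true coefficients are. We give a necessary and sufficient condition for the additively corrected local linear estimator, with a smooth concave quasi-likelihood and polynomial guides of degree at least two. The fit must be least squares, and the second moment matrix of the design must belong to an explicit family of matrix Gaussian functions tied to the degrees. For centred, correlated bivariate normal covariates, the least squares guide is safe exactly when the intercept degree exceeds the slope degree by one. With equal degrees we compute the worst-case inflation of the bias, which is unbounded as the correlation tends to one.

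**Keywords:** bias reduction; matrix orthogonal polynomials; model misspecification; parametrically guided estimation; varying coefficient model

## 1. Introduction

A local linear smoother is biased where the regression function is curved. One remedy is to remove a fitted parametric trend, smooth the remainder, and restore the trend. This idea was developed for densities by Hjort and Glad (1995), for regression by Glad (1998), and for quasi-likelihood models by Fan, Wu, and Feng (2009).

Davenport, Maity, and Wu (2015) extended it to varying coefficient models (VCMs). Each coefficient receives its own guide, and all guides are fitted jointly by quasi-likelihood. In their numerical work the guides are polynomials of degree two to four, and the degree may differ between coefficients. Their discussion suggests that the bias improves even when the guide misses the shape of the truth.

Such a guarantee cannot hold without conditions. Fan et al. (2009, Remark 3) give a criterion for improvement, but it involves the unknown function. Lee, Mammen, Nielsen, and Park (2020) point out that a badly misspecified guide can fail. They secure an improvement by changing the estimator, choosing the guide by projection in a different metric. Hong, Lee, and Park (2023) do the same for additive models. These results leave a question open: for which links, designs and degrees does the ordinary quasi-likelihood guide already carry the guarantee?

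We answer this question for the additive correction and polynomial guides of degree at least two, measuring the leading bias in prediction error. With one coefficient, the guarantee characterizes least squares with a normal design. With several coefficients there are further solutions, and the differences between the degrees become decisive. Under a correlated bivariate normal design, a cubic intercept guide with a quadratic slope guide can never hurt a least squares fit. Making the slope guide cubic as well destroys the guarantee.

The problem is related to the classification of orthogonal polynomials with orthogonal derivatives (Hahn 1935; Krall 1936). Cantero, Moral, and Velázquez (2007) characterize the matrix version, for first derivatives, by a Pearson equation. Those results assume an orthogonality relation at every degree, with a common degree in all coordinates. Our hypothesis concerns second derivatives at a single vector of possibly unequal degrees, and most of the work lies in recovering a first-order equation from it. The solutions include Hermite-type weights of the kind introduced by Durán and Grünbaum (2004). We borrow the notion of reducibility of a matrix weight (Koelink and Román 2016) and the general idea of studying a weight through an algebra with an involution (Casper and Yakimov 2022).

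Section 2 defines safe guides and characterizes them. Section 3 turns the characterization into rules for the degrees. Section 4 measures the cost of an unsafe guide, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Safe Guides for Varying Coefficient Models

We observe a response $Y$, an index variable $T$ with density $f$, and covariates $X=(1,X_1,\dots,X_q)^\top$. With link $g$ and $\mu=g^{-1}$, the model is
$$E(Y\mid X,T)=\mu\{X^\top\theta(T)\},\qquad \theta=(\theta_0,\dots,\theta_q)^\top .$$

### 2.1. Framework and Guided Estimation

For a variance function $V$, the quasi-score is
$$Q_1(u,y)=\frac{y-\mu(u)}{v(u)},\qquad v(u)=\frac{V\{\mu(u)\}}{\mu'(u)}.$$
We say that the fit is *least squares* if $g$ is affine and $V$ is constant.

Fix degrees $d_0,\dots,d_q$. For an integer $k$, let $\mathcal G_k$ be the space of polynomial vectors $p$ with $\deg p_j\le d_j+k$ for all $j$, where a negative bound means $p_j=0$. The guide family is $\mathcal G_0$. The population version of the fitted guide is the element $\theta_g\in\mathcal G_0$ satisfying
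$$E\big[Q_1\big(X^\top\theta_g(T),\,\mu\{X^\top\theta(T)\}\big)\,X^\top p(T)\big]=0\quad\text{for all }p\in\mathcal G_0. \tag{1}$$
Strict concavity of the quasi-likelihood makes the solution unique when it exists.

Under their regularity conditions, Davenport et al. (2015, Theorems 2.1 and 2.2) show that the additively corrected local linear estimator with bandwidth $h$ has leading bias $c_0h^2(\theta-\theta_g)''(t)$, where $c_0$ depends only on the kernel. The unguided estimator has leading bias $c_0h^2\theta''(t)$ and the same asymptotic variance.

### 2.2. Safe Guides

Define
$$\Gamma(t)=f(t)\,E(XX^\top\mid T=t),\qquad \langle p,r\rangle=\int p^\top\Gamma r\,dt,$$
so that $\|r\|^2=E[\{X^\top r(T)\}^2]$. At a common bandwidth, the asymptotic mean squared errors of the two estimators of $x^\top\theta(t)$ differ only through their biases. The average of this difference over the design is
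$$c_0^2h^4\big\{\|(\theta-\theta_g)''\|^2-\|\theta''\|^2\big\}.$$

**Definition.** The family $\mathcal G_0$ is *safe* if $\|(\theta-\theta_g)''\|\le\|\theta''\|$ for every $\theta\in C^2(\mathbb R)$ for which $\|\theta\|+\|\theta''\|<\infty$ and (1) has a solution.

### 2.3. Characterization

A matrix $B(t)$ of rational functions has *order at most $k$* if
$$B_{ij}(t)=O(|t|^{d_i-d_j+k})\quad\text{as }|t|\to\infty,\qquad 0\le i,j\le q.$$
For a constant matrix, this says that $B_{ij}=0$ whenever $d_j>d_i+k$.

**Theorem 2.1:** *Assume conditions (C1) and (C2) of Section A.1, and let $d_j\ge2$ for all $j$. The following are equivalent.*

*(a) The family $\mathcal G_0$ is safe.*

*(b) The fit is least squares, $\Gamma$ is smooth and positive definite on $\mathbb R$, and $U=\Gamma^{-1}\Gamma'$ is a polynomial matrix of order at most $1$.*

*(c) The fit is least squares and, for all real $t$,*
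$$\Gamma(t)=e^{tA^\top}M\,e^{tC-t^2\Lambda/2}\,e^{tA}. \tag{2}$$
*Here $A,C,\Lambda$ are commuting real matrices, $MC$ is symmetric, and $M$ and $M\Lambda$ are symmetric positive definite. The matrices $A$, $\Lambda$, $C$ and $M^{-1}A^\top M$ have orders at most $-1$, $0$, $1$ and $1$, respectively.*

For $q=0$, condition (c) says that the fit is least squares and $T$ is normal.

Let $\Pi_k$ be the orthogonal projection onto $\mathcal G_k$. Under least squares, $\theta_g=\Pi_0\theta$.

**Theorem 2.2:** *Suppose that the equivalent conditions of Theorem 2.1 hold. Let $k$ and $m\ge1$ be integers, and let $\theta\in C^m(\mathbb R)$ satisfy $\|\theta\|+\|\theta^{(m)}\|<\infty$. Then $(\Pi_k\theta)^{(m)}=\Pi_{k-m}\theta^{(m)}$, and*
$$\|(\theta-\Pi_k\theta)^{(m)}\|^2=\|\theta^{(m)}\|^2-\|(\Pi_k\theta)^{(m)}\|^2=\min_{p\in\mathcal G_k}\|(\theta-p)^{(m)}\|^2 .$$

Thus a fitted guide that never hurts is automatically the least biased member of its family, and it helps strictly unless it is affine. Safety at one vector of degrees also implies that raising all degrees together can only reduce the bias further.

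**Remark 1:** The assumption $d_j\ge2$ cannot be dropped. Take least squares with $q=1$, $d_1=1$, $T$ normal and $E(X_1\mid T)=0$. Then $\Gamma$ is diagonal and the slope guide has no curvature, so the family is safe whatever the conditional variance of $X_1$.

## 3. Choice of the Degrees

In this section the fit is least squares and all $d_j\ge2$. Affine changes of $T$ do not affect safety. Centring $X_j$ does not affect it when $d_j\le d_0$.

**Corollary 3.1:** *Let $(X_1,\dots,X_q,T)$ be centred and jointly normal, with nonsingular covariance. Then $\mathcal G_0$ is safe if and only if, for each $j\ge1$,*

- *$d_j\le d_0-1$ whenever $X_j$ is correlated with $T$, and*
- *$d_j\ge d_0-1$ whenever $X_j$ is partially correlated with $T$ given the other covariates.*

For one covariate we can list the safe designs without assuming normality.

**Corollary 3.2:** *Let $q=1$ and $d_0\ge d_1$, and assume (C1). Then $\mathcal G_0$ is safe if and only if $\Gamma$ is the matrix of a design in the following table and $d_0-d_1$ takes a value shown beside it.*

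| Design | $d_0-d_1$ |
|---|---|
| $T$ is normal, $E(X_1\mid T)$ is constant, and $f(t)\operatorname{var}(X_1\mid T=t)$ is proportional to a normal density | any |
| $X_1$ takes two values, and $T$ is normal in each group, with unequal variances | $0$ |
| $X_1$ takes two values, and $T$ is normal in each group, with equal variances and unequal means | $0$ or $1$ |
| $(X_1,T)$ is bivariate normal with nonzero correlation | $1$ |

## 4. The Cost of an Unsafe Guide

### Example 1: Poisson and Bernoulli Responses

The log and logit links are not affine. By Theorem 2.1, no design satisfying (C1) makes a polynomial family with all $d_j\ge2$ safe for these models.

### Example 2: Normal Response, Uniform Design

Let $X_1$ and $T$ be independent and uniform on $[-1,1]$ and $[-2,2]$, with $(d_0,d_1)=(3,2)$, as in the normal simulation of Davenport et al. (2015). Take $\theta_0=0$ and $\theta_1(t)=t^4-8t^2$. Then $\theta_1''=12t^2-16$, while the residual from the guide has second derivative $12t^2-48/7$. The guide multiplies the averaged squared bias by $69/49$.

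### Example 3: Normal Response, Normal Design

Here the worst case can be found exactly.

**Theorem 4.1:** *Let the fit be least squares, let $(X_1,T)$ be bivariate normal with correlation $\varrho\in(-1,1)$, and let $d_0\ge d_1=d\ge2$. Over the functions in the definition of safety with $\theta''\ne0$,*
$$\sup_\theta\frac{\|(\theta-\theta_g)''\|^2}{\|\theta''\|^2}=
\begin{cases}
1+\dfrac{4(d-1)\varrho^6}{(1-\varrho^2)(1+d\varrho^2)^2},&d_0=d,\\[2mm]
1,&d_0=d+1,\\[1mm]
1+\dfrac{4\varrho^2}{d(1-\varrho^2)},&d_0\ge d+2.
\end{cases}$$

At $\varrho=0.9$, the degrees $(3,2)$, $(3,3)$ and $(4,2)$ give factors of $1$, about $2.9$ and about $9.5$.

## 5. Discussion

We have determined when polynomial guides of degree at least two improve the leading bias without any assumption on the shape of the coefficients. The condition involves only the quasi-likelihood and the covariates, so it can be examined before any response is seen. When it fails, a guarantee requires a different way of fitting the guide, such as the approach of Lee et al. (2020).

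Our results concern the leading bias at the population guide, and not finite-sample risk. They also depend on averaging over the design. If a bounded support is instead weighted by Lebesgue measure, as in the bandwidth criterion of Davenport et al. (2015), no family with $d_0\ge2$ is safe (Remark 2 in the Appendix). We have not classified nonpolynomial guides or treated the multiplicative correction.

## Appendix A

### A.1. Assumptions, Definitions and Facts

- **(C1)** The matrix $\Gamma$ is continuous and positive definite on an open interval $\mathcal I$, possibly unbounded, and vanishes outside it. Also $\int(1+|t|)^{2\max_j d_j}\operatorname{tr}\Gamma(t)\,dt<\infty$.
- **(C2)** The function $\mu$ is $C^\infty$ on $\mathbb R$ with $\mu'>0$, and $V$ is positive and $C^\infty$ on $\mu(\mathbb R)$. Also $\partial Q_1(u,y)/\partial u<0$ for all $u\in\mathbb R$ and $y\in\mu(\mathbb R)$.

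Put $N=q+1$, let $e_0,\dots,e_q$ be the coordinate vectors, and define
$$K=\operatorname{diag}(d_j-2),\qquad \mathcal T_k=\operatorname{span}\{e_j:d_j\ge k\}.$$
Bounds on the order add under multiplication and fall by one under differentiation. A polynomial matrix of order at most $k$ maps $\mathcal G_n$ into $\mathcal G_{n+k}$. Integrations by parts on $\mathbb R$ are justified by inserting a smooth cutoff $\chi(t/n)$ and using dominated convergence.

We use three classical facts.

- **(F1)** Let $z\ne0$ solve the linear system $z'=z\{\mathbb M+E(s)\}$, where $\mathbb M$ is constant and $E$ is continuous and tends to $0$ as $s\to\infty$. Then $\beta=\lim s^{-1}\log|z(s)|$ exists and is the real part of an eigenvalue of $\mathbb M$. The direction $z/|z|$ approaches the sum of the generalized eigenspaces with real part $\beta$. This is the Perron–Lettenmeyer theorem (Hartman 1964, Section X.11; Coppel 1965, Chapter IV).
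- **(F2)** Every nonsingular rational matrix equals $F_1t^JF_2$, where $J$ is a diagonal integer matrix and $F_1,F_2$ are rational with invertible limits at infinity. This is the Smith normal form over the ring of rational functions bounded at infinity.
- **(F3)** Every derivation of a finite-dimensional semisimple real algebra is inner (Hochschild 1942).

### A.2. Proof of Theorem 2.1

Lemmas A.1–A.3 show that (a) implies (b). Lemma A.4 shows that (b) and (c) are equivalent. Section A.3 derives the conclusion of Theorem 2.2 from (b) and (c), and its case $k=0$, $m=2$ gives (a).

**Lemma A.1.** *If $\mathcal G_0$ is safe, then the fit is least squares, $\mathcal I=\mathbb R$, $\Gamma$ extends to an entire function, and*
$$\text{for each }p\in\mathcal G_{-2}\text{ there is }\tilde p\in\mathcal G_0\text{ with }(\Gamma p)''=\Gamma\tilde p. \tag{A1}$$

*Proof.* Let $\mathcal Z$ be the space of $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta e_0\perp\mathcal G_0$. Fix $\zeta\in\mathcal Z$ and $c\in\mathbb R$. For small $\epsilon$ and $\tau$, put
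$$u(t)=c+\epsilon t^2/2,\qquad r=g\{\mu(u)+\tau v(u)\zeta\}-u,\qquad \theta=(u+r)e_0 .$$
Then $r$ is smooth with compact support, and $Q_1\{u,\mu(u+r)\}=\tau\zeta$. Hence $\theta_g=ue_0$ solves (1), and safety gives
$$\epsilon^2+2\epsilon\int r''f\ge0.$$
Divide by $|\epsilon|$ and let $\epsilon\to0$ from both sides. We obtain $\int[g\{\mu(c)+\tau v(c)\zeta\}]''f=0$ for all small $\tau$. The first two derivatives at $\tau=0$ yield
$$\int\zeta''f=0,\qquad g''\{\mu(c)\}\int(\zeta^2)''f=0. \tag{A2}$$

A linear functional that vanishes on the common kernel of finitely many others is a combination of them. The first identity therefore gives $f''=e_0^\top\Gamma p$ as distributions on $\mathbb R$, for some $p\in\mathcal G_0$. A density cannot be affine on $\mathbb R$, so $f''$ has a strict sign on some subinterval of $\mathcal I$.

Since $\mathcal Z$ has finite codimension, it contains a nonzero $\zeta$ supported in that subinterval. The second identity then gives $g''\{\mu(c)\}=0$. Thus $g$ is affine and $\mu(\mathbb R)=\mathbb R$. By (C2), $-\mu'/v-(y-\mu)v'/v^2<0$ for all real $y$. This forces $v'=0$, so $V$ is constant.

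Now take $p\in\mathcal G_0$ and a smooth, compactly supported $r\perp\mathcal G_0$. Safety at $\theta=r+\epsilon p$ for every $\epsilon$ gives $\langle p'',r''\rangle=0$. The same fact about functionals yields (A1) in the sense of distributions.

Each $e_j$ lies in $\mathcal G_{-2}$, so $\Gamma''=\Gamma S$ for a polynomial matrix $S$. Solutions of this equation agree almost everywhere with entire functions. In particular $\Gamma$ cannot vanish on a half-line. Hence $\mathcal I=\mathbb R$, and by continuity the agreement holds everywhere. ∎

**Remark 2:** Suppose that $\mathcal I$ is bounded and that a bias $b$ is measured by $\int_{\mathcal I}b^\top\Omega b\,dt$, where $\Omega$ is constant and $\Omega_{00}>0$. Safety would give the first identity in (A2) with the indicator of $\mathcal I$ in place of $f$. The second distributional derivative of that indicator would then be a function, which is false.

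The next two lemmas use only the following properties: $\Gamma$ is entire and positive definite on $\mathbb R$, has the moments in (C1), and satisfies (A1) with all $d_j\ge2$. Applying (A1) to $e_j$ and, when $d_j\ge3$, to $te_j$, we see that
$$U'+U^2\text{ is polynomial, and }Ue_j\text{ is polynomial whenever }d_j\ge3. \tag{A3}$$

**Lemma A.2.** *The matrix $U$ is rational and has order at most $1$.*

*Proof.* Let the $j$th column of $P$ be $t^{d_j-2}e_j$ minus its projection onto $\mathcal G_{-3}$. By (A1), $(\Gamma P)''=\Gamma\tilde P$, where
$$P=t^K\{I+O(1/t)\},\qquad \tilde P=t^{2}t^{K}\{Z+O(1/t)\}$$
for a constant real matrix $Z$.

This matrix is invertible. If $Zx=0$, then $r=\tilde Px$ lies in $\mathcal G_{-1}$, so $\|r\|^2=\langle Px,r''\rangle=0$. Then $\Gamma Px$ is affine and integrable, and hence $x=0$.

Put $\Phi=\Gamma P$, $\mathbb Y=(\Phi,\Phi'/t)$ and $s=t^2/2$. For large complex $t$,
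$$\frac{d\mathbb Y}{ds}=\mathbb Y\{\mathbb M+O(1/t)\},\qquad \mathbb M=\begin{pmatrix}0&Z\\ I&0\end{pmatrix}. \tag{A4}$$

*Step 1: $\mathbb Y$ decays exponentially in $s$ as $t\to+\infty$.* Let $\mathbb W=P^\top\mathbb Y$. Since $P^{-1}P'=O(1/t)$, its entries solve a linear system whose coefficients tend to those of $\mathbb W\mapsto\mathbb W\mathbb M$. Let $\beta$ be its exponent in (F1). Along some sequence $s_n\to\infty$,
$$\frac{\mathbb W(s_n+s)}{|\mathbb W(s_n)|}\longrightarrow\mathbb W_0e^{s\mathbb M}=(F(s),F'(s))$$
locally uniformly. Here $\mathbb W_0\neq0$, and the limit involves only eigenvalues with real part $\beta$. The first block of $\mathbb W$ is $P^\top\Gamma P$. Therefore $F$ is positive semidefinite, and $\operatorname{tr}F$ is nonnegative, analytic and not identically zero.

If $\beta>0$, this contradicts $\int\operatorname{tr}(P^\top\Gamma P)\,dt<\infty$. If $\beta=0$, then $\operatorname{tr}F$ is a combination of functions $s^ke^{i\omega s}$ with real $\omega\ne0$, because $\mathbb M$ is invertible. The coefficient of its highest power of $s$ is a nonzero real trigonometric polynomial with mean zero. That coefficient falls below a fixed negative number at arbitrarily large $s$, which contradicts $\operatorname{tr}F\ge0$. Hence $\beta<0$, and $\mathbb Y=P^{-\top}\mathbb W$ decays exponentially.

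*Step 2: a bound in the complex plane.* Split row vectors as $z=z_-+z_+\in E_-\oplus E_+$, where $E_-$ and $E_+$ are the spectral subspaces of $\mathbb M$ for negative and nonnegative real parts. The matrix $\operatorname{diag}(I,-I)$ anticommutes with $\mathbb M$, so it maps $E_-$ into $E_+$. It follows that $E_-$ contains no nonzero vector of the form $(0,w)$.

Choose Hermitian inner products on the two subspaces, and $a>0$, such that
$$\operatorname{Re}(z\mathbb M,z)\le-3a|z|^2\ \text{ on }E_-,\qquad \operatorname{Re}(z\mathbb M,z)\ge-a|z|^2\ \text{ on }E_+ .$$
For small $\eta>0$ there is a constant $c$ such that every $(y,w)$ in the cone $\mathcal C=\{|z_+|<\eta|z_-|\}$ satisfies $|w|\le c|y|$.

Take $\epsilon>0$ small and $s_0$ large. Follow a nonzero row solution of (A4) along a segment in $\{|s|\ge s_0\}$ with direction $e^{i\alpha}$, where $|\alpha|\le\epsilon$. By the two inequalities above, $|z_+|/|z_-|$ has positive derivative whenever it equals $\eta$. A solution that lies in $\mathcal C$ at the end of such a segment therefore lies in $\mathcal C$ throughout it.

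For any complex row vector $x\neq0$, Step 1 and (F1) place $x\mathbb Y$ in $\mathcal C$ for all large real $s$, and hence for all real $s\ge s_0$.

Now let $0\le\arg s\le\pi$ and $|s|\ge s_0/\sin\epsilon$. Move from $s$ in direction $e^{i\epsilon}$ until the real part is at least $s_0$, and then in direction $e^{-i\epsilon}$ to the real axis. This path stays in $\{|s|\ge s_0\}$, so $x\mathbb Y\in\mathcal C$ at its starting point. The mirror image handles $-\pi\le\arg s\le0$. This covers all large $t$ with $\operatorname{Re}t\ge0$. Repeating both steps from $t\to-\infty$ covers $\operatorname{Re}t\le0$.

Consequently $\Phi$ is invertible and $\Phi^{-1}\Phi'=O(t)$ for all large complex $t$. Since $\Phi^{-1}\Phi'=P^{-1}UP+P^{-1}P'$, we obtain $t^{-K}Ut^K=O(t)$. The matrix $U$ is meromorphic on $\mathbb C$, so it is rational and has order at most $1$. ∎

**Lemma A.3.** *The matrix $U$ is polynomial.*

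*Proof.* If all $d_j\ge3$, this is already contained in (A3). In general we use induction on $N$.

*Step 1: reducible weights.* Suppose that $\Gamma(t)L$ is symmetric for all real $t$, for some real nonscalar matrix $L$. Then $\mathbb R^N$ is the sum of the eigenspaces of $L$, which are orthogonal for every $\Gamma(t)$. Thus $\Gamma$ and $U$ split into blocks.

In an eigenspace $E$, choose a basis adapted to the nested spaces $E\cap\mathcal T_k$. Give each basis vector $x$ the degree $\max\{k:x\in\mathcal T_k\}$. A polynomial vector lies in $\mathcal G_n$ exactly when, for every $m$, its coefficient of $t^m$ lies in $\mathcal T_{m-n}$. So the $E$-valued members of $\mathcal G_n$ form the corresponding space for these degrees. Moreover, $\Gamma^{-1}(\Gamma p)''$ is $E$-valued when $p$ is. Each block therefore inherits (A1), and the induction hypothesis applies.

From now on we assume that no such $L$ exists. This includes the case $N=1$.

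*Step 2: factorization.* By Lemma A.2, the matrices $U_k=\Gamma^{-1}\Gamma^{(k)}$ are rational, and they have no real poles. Consider the following linear system in an unknown matrix $L$:
$$LU_k(t)\text{ is symmetric for all }k\ge0 .$$
If $L$ solves it at a real point $t_0$, then Taylor expansion and transposition show that $\Gamma(t)\Gamma(t_0)^{-1}L$ is symmetric for all $t$. Hence the solutions at $t_0$ are exactly the multiples of $\Gamma(t_0)$.

All minors of size $N^2$ of the system therefore vanish identically. So it has a nonzero polynomial solution $R_*(t)$ with coprime entries, and $\Gamma=wR_*$ for a scalar function $w$. Bézout's identity shows that $w$ is entire. Furthermore,
$$Nw'/w=\operatorname{tr}U-\operatorname{tr}(R_*^{-1}R_*')$$
is rational and $O(t)$. Thus $w$ is a polynomial times the exponential of a polynomial of degree at most two. Using integrability, we can write
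$$\Gamma=e^{\psi}R,\qquad \psi'(t)=-\lambda(t-t_1),\qquad\lambda>0,\quad t_1\in\mathbb R,$$
with $R$ polynomial and positive definite on $\mathbb R$.

Let $z_1,\dots,z_\nu$ be the zeros of $\det R$, counted with multiplicity. None is real, and it suffices to show that $\nu=0$.

*Step 3: a trace identity.* Put $B=R^{-1}R'=U-\psi'I$, which has order at most $1$. By (A3), $\operatorname{tr}(KB)$ is a polynomial of degree at most one. Denote its slope by $-\kappa$. Let
$$W=(Rt^K)^{-1}(Rt^K)'=t^{-K}Bt^K+K/t=O(t).$$
Factor $Rt^K=F_1t^JF_2$ by (F2). Then
$$F_2WF_2^{-1}=W_1+O(t^{-2}),\qquad W_1=t^{-J}(F_1^{-1}F_1'+J/t)\,t^J .$$
It follows that $W_1=O(t)$. By similarity, $\operatorname{tr}W_1^2=O(t^{-2})$, and hence $\operatorname{tr}W^2=O(1/t)$. On the other hand,
$$\operatorname{tr}W^2=\operatorname{tr}B^2+2\operatorname{tr}(KB)/t+O(t^{-2}).$$
Therefore $\operatorname{tr}B^2\to2\kappa$.

Let $\delta=\log\det R$, so that $\delta'=\operatorname{tr}B=\sum_l(t-z_l)^{-1}$. By (A3), $\delta''+2\psi'\delta'+\operatorname{tr}B^2$ is a polynomial. It tends to $2\kappa-2\lambda\nu$, so it equals that constant. Rearranging gives
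$$\operatorname{tr}B^2-2\kappa=-\delta''+2\lambda\sum_l\frac{z_l-t_1}{t-z_l}.$$
The zeros occur in conjugate pairs, and $\int_{-n}^n(t-z)^{-1}dt\to i\pi\operatorname{sgn}(\operatorname{Im}z)$. Thus
$$\lim_{n\to\infty}\int_{-n}^n(\operatorname{tr}B^2-2\kappa)\,dt=-2\pi\lambda\sum_l|\operatorname{Im}z_l| . \tag{A5}$$

*Step 4: the limit in (A5) is nonnegative.* For $3\le k\le\max_jd_j$, let $R_k$ be the principal submatrix of $R$ on $\mathcal T_k$, and put $\delta_k=\log\det R_k$. Fix a real $t$ and use the inner product $R(t)$, for which $B$ is self-adjoint. Let $\pi_k$ be the orthogonal projection onto $\mathcal T_k$.

The matrices $R_k^{-1}R_k'$ and $R_k^{-1}R_k''$ represent the compressions of $B$ and $B'+B^2$ to $\mathcal T_k$. By (A3) and the order bound, $B\mathcal T_k\subset\mathcal T_{k-1}$ and $B'\mathcal T_k\subset\mathcal T_k$. Hence
$$\delta_k''=\sum_{j:\,d_j\ge k}B_{jj}'+\|(I-\pi_k)B\pi_k\|_{\rm HS}^2 ,$$
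where the last norm is the Hilbert–Schmidt norm.

In an orthonormal basis adapted to the $\mathcal T_k$, the matrix $B$ is symmetric and block tridiagonal. The operators $(I-\pi_k)B\pi_k$ are distinct blocks on one side of its diagonal. Summing over $k$ therefore gives
$$\sum_k\delta_k''\le-\kappa+\tfrac12\operatorname{tr}B^2.$$
Each $\delta_k'$ tends to zero at $\pm\infty$, so the limit in (A5) is nonnegative. Hence $\nu=0$. ∎

**Lemma A.4.** *Conditions (b) and (c) are equivalent.*

*Proof.* Assume (b). For a matrix function $b$, put $b^\dagger=\Gamma^{-1}b^\top\Gamma$, and write $[b,c]=bc-cb$. Then $U^\dagger=U$ and
$$(b')^\dagger=(b^\dagger)'+[U,b^\dagger]. \tag{A6}$$
Let $\mathcal B_k$ consist of the polynomial matrices $b$ of order at most $k$ for which $b^\dagger$ is polynomial of order at most $-k$. Then $\mathcal B_k\mathcal B_l\subset\mathcal B_{k+l}$ and $\mathcal B_k^\dagger=\mathcal B_{-k}$. By (A6), differentiation maps $\mathcal B_k$ into $\mathcal B_{k-1}$, and $U'\in\mathcal B_0$.

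At each $t$, the expression $\operatorname{tr}(b^\dagger c)$ is an inner product of $b(t)$ and $c(t)$. For $b\in\mathcal B_k$ and $c\in\mathcal B_l$, it is a polynomial of size $O(t^{l-k})$. So it is constant if $l=k$. It is zero if $l<k$ and, by symmetry, if $l>k$.

Consequently the sum $\mathcal B=\sum_k\mathcal B_k$ is direct, and evaluation at $0$ is injective on it. The image is a matrix algebra closed under the adjoint for $M=\Gamma(0)$. Thus $\mathcal B$ is finite-dimensional and semisimple.

By (F3), there is $A\in\mathcal B$ with $b'=[b,A]$ for all $b\in\mathcal B$. Comparing components in the direct sum, we may take $A\in\mathcal B_{-1}$. Since $A'=[A,A]=0$, the matrix $A$ is constant. Substitution in (A6) gives $[A^\dagger,b^\dagger]=[U-A,b^\dagger]$. Therefore
$$W=U-A-A^\dagger$$
commutes with $\mathcal B$. By differentiation, so does $W'$. As $W'=U'-(A^\dagger)'$ lies in $\mathcal B_0$, we get $W''=[W',A]=0$.

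Write $W=C-t\Lambda$. Both $C$ and $\Lambda$ commute with $\mathcal B$, which contains $A$ and $\Lambda$. So $A,C,\Lambda$ commute. The order bounds in (c) follow from $A\in\mathcal B_{-1}$, $\Lambda\in\mathcal B_0$, $C=W(0)$ and $M^{-1}A^\top M=A^\dagger(0)$.

We have $W^\dagger=W$ and $[U,W]=0$, so (A6) gives $(W')^\dagger=W'$. Hence $MC$ and $M\Lambda$ are symmetric. The equation $\Gamma'=\Gamma U$ now reads
$$\Gamma'=A^\top\Gamma+\Gamma(A+C-t\Lambda),$$
and its solution is (2). If $x$ is a joint eigenvector of $C$ and $\Lambda$, with eigenvalues $c$ and $\lambda$, then $x^\top\Gamma x$ is $e^{ct-\lambda t^2/2}$ times a positive polynomial. Integrability forces $\lambda>0$. This proves (c).

Conversely, assume (c). Then $\Gamma$ is smooth and positive definite, and $\bar A=M^{-1}A^\top M$ commutes with $C$ and $\Lambda$. Thus
$$U=A+C-t\Lambda+e^{-tA}\bar Ae^{tA}.$$
Since $A$ has order at most $-1$, it is nilpotent, and $e^{\pm tA}$ are polynomials of order at most $0$. This gives (b). ∎

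### A.3. Proof of Theorem 2.2

We use only (b) and (c). By (2), all moments of $\Gamma$ are finite. Let $\mathcal Dp=p'+Up$, so that $(\Gamma p)'=\Gamma\mathcal Dp$ and $\mathcal D\mathcal G_n\subset\mathcal G_{n+1}$. For $r=\theta-\Pi_k\theta$ and $p\in\mathcal G_{k-m}$, integration by parts gives
$$\langle r^{(m)},p\rangle=(-1)^m\langle r,\mathcal D^mp\rangle=0 .$$
Since $(\Pi_k\theta)^{(m)}$ lies in $\mathcal G_{k-m}$, it is the projection of $\theta^{(m)}$ onto that space. The remaining identities follow from Pythagoras' theorem. This also completes the proof of Theorem 2.1. ∎

### A.4. Proofs of Corollaries 3.1 and 3.2

For Corollary 3.1, standardize $T$ and write $(X_1,\dots,X_q)^\top=aT+\xi$, with $\xi\sim N(0,\Sigma)$ independent of $T$. Put $b=\Sigma^{-1}a$ and $c=a^\top b$. Direct multiplication verifies that
$$\Gamma=f\begin{pmatrix}1&ta^\top\\ ta&\Sigma+t^2aa^\top\end{pmatrix},\qquad U=-tI+\begin{pmatrix}-ct&(1-ct^2)a^\top\\ b&t\,ba^\top\end{pmatrix}.$$
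The order bound on the first row says that $d_j\le d_0-1$ when $a_j\ne0$. The bound on the first column says that $d_j\ge d_0-1$ when $b_j\ne0$. Together they imply the bounds on the other entries. Finally, $a_j=\operatorname{cov}(X_j,T)$, and $b/(1+c)$ is the coefficient vector in the regression of $T$ on the covariates. ∎

For Corollary 3.2, consider (2) with $N=2$. If $A\ne0$, it is a multiple of $e_0e_1^\top$. The diagonalizable matrices $C$ and $\Lambda$ commute with $A$, so they are scalar. Then (2) is the matrix of a correlated bivariate normal design. By Corollary 3.1, such a design is safe exactly when $d_0-d_1=1$.

If $A=0$, simultaneous diagonalization gives
$$\Gamma=\phi_1x_1x_1^\top+\phi_2x_2x_2^\top,$$
where $x_1,x_2$ form a basis and the $\phi_k$ are positive multiples of normal densities. Put $\ell_k=\phi_k'/\phi_k$. Every entry of $U$ is affine, so (b) reduces to $U_{10}=O(t^{1-d_0+d_1})$.

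If $\ell_1=\ell_2$, or if some $x_k$ has first coordinate zero, then $U_{10}=0$ and we obtain the first row of the table. Otherwise, rescale so that $x_k=(1,a_k)^\top$. This is a two-group design with $U_{10}=(\ell_2-\ell_1)/(a_2-a_1)$, which gives the second and third rows. Every design in the first three rows has the displayed form, so the same computation proves sufficiency. ∎

### A.5. Proof of Theorem 4.1

After affine changes, $X_1=aT+\xi$, where $T$ and $\xi$ are independent standard normal variables and $a^2=\varrho^2/(1-\varrho^2)$. Represent $\theta$ by $(u,w)=(\theta_0+at\theta_1,\theta_1)$. Then $\|\theta\|^2=Eu(T)^2+Ew(T)^2$, and $\theta''$ is represented by $(u''-2aw',w'')$.

Let $\mathcal F_n$ be the guide space with degrees $(n,n-1)$. Its increment $\mathcal H_n=\mathcal F_n\ominus\mathcal F_{n-1}$ is spanned by $(H_n,0)$ and $(0,H_{n-1})$. Here $H_n$ is the monic Hermite polynomial, with $H_n'=nH_{n-1}$ and $EH_n(T)^2=n!$. By Corollary 3.1 and Theorem 2.2, the component of $\theta''$ in $\mathcal H_{n-2}$ is the second derivative of the component of $\theta$ in $\mathcal H_n$.

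In each case below, the guide space is some $\mathcal F_m$ together with one line in each of finitely many higher planes $\mathcal H_n$. The guide removes the component of $\theta$ in $\mathcal F_m$, and leaves unchanged the part orthogonal to $\mathcal F_m$ and to these planes. All these pieces have mutually orthogonal second derivatives. The supremum is therefore the largest of $1$ and the suprema within these planes.

If $p$ spans the guide line in such a plane and $r$ spans its orthogonal complement, the supremum there is
$$\sup_c\frac{\|r''\|^2}{\|r''+cp''\|^2}=1+\cot^2\alpha,$$
where $\alpha$ is the angle between $p''$ and $r''$.

If $d_0=d+1$, the guide space is $\mathcal F_{d+1}$ and the supremum is $1$.

If $d_0=d$, the guide space is $\mathcal F_d$ plus the line spanned by $p=(aH_{d+1},H_d)$. We may take $r=(H_{d+1},-a(d+1)H_d)$. In orthonormal Hermite coordinates,
$$p''\propto\big(a\sqrt{d-1},\,1\big),\qquad r''\propto\big(1+2a^2,\,-a\sqrt{d-1}\big).$$
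Hence $\cot^2\alpha=4(d-1)a^6/\{1+(d+1)a^2\}^2$.

If $d_0\ge d+2$, the guide space is $\mathcal F_{d+1}$ plus the lines spanned by $p=(H_n,0)$ for $d+2\le n\le d_0$. With $r=(0,H_{n-1})$, we have $p''\propto(1,0)$ and $r''\propto(-2a,\sqrt{n-2})$. Hence $\cot^2\alpha=4a^2/(n-2)$, which is largest at $n=d+2$.

Substituting $a^2=\varrho^2/(1-\varrho^2)$ gives the stated formulas. ∎
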